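# A Rank Threshold for the Loss of Capacity in Quadratic Population Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much tangent-kernel capacity a two-layer population network with centered quadratic neurons can lose under a sequence of tasks. Suppose that the initialization is compactly supported, absolutely continuous, rotation invariant and even in the output weight. Then the capacity of a nonzero traceless quadratic target $B$ in dimension $d$ can be driven to zero if and only if $\operatorname{rank}B<d/2$. The erasing tasks can be taken orthogonal to $B$, with the network output kept arbitrarily close to zero, but they cannot all commute. When the weights are bounded by $\Lambda$, the least attainable kernel eigenvalue has order $1$ for $d\le4$, order $1/\log\Lambda$ for $d=5$, and order $\Lambda^{-(d-5)}$ for $d\ge6$. We find the corresponding order for every eigenvalue. For a symmetric initialization on finitely many spheres in dimension $d\ge4$, an entire transverse sector can be erased with bounded weights. This includes the law for which Calvo (2026) proved a positive transverse response. The lower bounds come from conservation of parameter volume, and the matching examples from Lie brackets of task gradients. The width is infinite and the erasing tasks are chosen adversarially.

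## 1 Introduction

What a network has been trained on affects how readily it learns something else. Calvo (2026) isolates a favorable instance in a quadratic population model with $d=5$. Training on one rank-one teacher initially raises the capacity of every transverse mode, and it couples those modes positively to the teacher. Our question is how much of this survives when the teacher may change. We prove a lower bound on capacity that holds for every training history from a compactly supported density. For isotropic densities we construct histories that attain it up to a constant factor.

The answer depends on the rank of the mode. The particle flow is incompressible, so a population with a density cannot be packed into a set of small volume. The particles that barely respond to a mode $B$ lie in thin tubes running to infinity along the kernel of $B$. These tubes have finite volume exactly when $\operatorname{rank}B\ge d/2$. The main work is to show that there is no other obstruction: when the tubes have infinite volume, ordinary training can move almost all of the population into them. Dimension five is the first in which this happens, and there it requires exponentially large weights.

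We separate the output of the network from its kernel. In our examples the output stays arbitrarily close to zero, and it has no component along $B$ at any time. The damage therefore does not show in the predictions. It appears when the network is later asked to move in the direction $B$.

Tangent kernels (Jacot et al., 2018), the population description of two-layer networks (Mei et al., 2018; Chizat and Bach, 2018) and loss of plasticity (Dohare et al., 2024) are established subjects. So is the use of Lie brackets to steer ensembles (Agrachev et al., 2016). What we add is the rank threshold, the sharp rates, and the bracket computation behind them.

Section 2 fixes the model and Section 3 lists the results. Section 4 proves the lower bounds. Section 5 identifies a family of motions that training can produce, and Section 6 uses them to erase capacity. Sections 7 and 8 discuss scope and earlier work. Appendix A proves a standard approximation lemma. No step is computer-assisted.

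## 2 Model and initialization

Let $d\ge2$, and let $\mathcal S$ be the space of traceless symmetric $d\times d$ matrices with the Frobenius norm. Data are uniform on $S^{d-1}$. A particle $\theta=(a,w)\in\mathbb R\times\mathbb R^d$ contributes $a\big((w^\top x)^2-|w|^2/d\big)$ to the output. A law $\rho$ therefore computes $x^\top\overline Mx$, where
$$\overline M=\int a\Big(ww^\top-\frac{|w|^2}{d}\,\mathrm{Id}\Big)\,d\rho\in\mathcal S .$$
For $D\in\mathcal S$ put $q_D=w^\top Dw$ and $F_D(a,w)=(q_D,\,2aDw)$. On the quadratic clock $\sigma$ of Calvo (2026), squared-loss gradient flow toward a target $T\in\mathcal S$ is
$$\frac{d\theta}{d\sigma}=F_{T-\overline M}(\theta). \tag{1}$$
The rank-one teachers are $A_u=uu^\top-\mathrm{Id}/d$, with $|u|=1$.

The tangent kernel $\Gamma_\rho$ is the operator on $\mathcal S$ defined by $\langle B,\Gamma_\rho B'\rangle=\int F_B\cdot F_{B'}\,d\rho$. Its eigenvalues are $\lambda_1\le\lambda_2\le\cdots$. The *capacity* of $B$ is
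$$\kappa_\rho(B)=\langle B,\Gamma_\rho B\rangle=\int\big(q_B^2+4a^2|Bw|^2\big)\,d\rho. \tag{2}$$
Since $F_B=\nabla(aq_B)$, equation (1) gives
$$\frac{d\overline M}{d\sigma}=\Gamma_\rho\,(T-\overline M). \tag{3}$$
Suppose that the network in state $\rho$ receives the target $\overline M+\varepsilon B$, with $\|B\|=1$. To first order in $\varepsilon$, the fraction of $B$ still unlearned at time $\sigma$ is $\langle B,e^{-\sigma\Gamma_\rho}B\rangle\ge1-\sigma\kappa_\rho(B)$. Small capacity thus means a slow linear response.

The initial law $\rho_0$ always has compact support $K$. We regard (1) as a polynomial ODE for the map $\Theta\in C(K,\mathbb R^{1+d})$ from initial to current positions, so that $\rho=\Theta_\#\rho_0$. A *task* is a target $T$, trained in one of two ways:

- for a finite time, during which $\Theta$ stays bounded;
- *to convergence*, meaning that the solution is global and $\Theta$ converges uniformly.

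A *curriculum* is a finite sequence of tasks. A law is *reachable* if it is the result of a curriculum.

We call $\rho_0$ *isotropic* if it is invariant under $O(d)$ acting on $w$ and under $a\mapsto-a$, and if it gives no mass to $\{a=0\}\cup\{w=0\}$. Such a law is a mixture of uniform laws on spheres $\{a=a_0,\ |w|=r_0\}$. It is a *shell law* if the mixture is finite. The moment-matched initialization of Calvo (2026, Lemma 2) is a shell law with $d=5$.

Every $F_D$ annihilates the usual balance invariant
$$I=a^2-\tfrac12|w|^2 .$$
Because $D$ is traceless, $F_D$ also has divergence zero.

**Lemma 1 (Incompressibility).** *Let $\rho_0$ be absolutely continuous. There are $C_0,J\ge1$ such that every reachable law is supported in $\{|I|\le J\}$ and dominates a measure $\nu$ of mass at least $3/4$ and density at most $C_0$.*

*Proof.* Choose $J\ge\max_K|I|$. Choose $C_0$ so that the restriction $\nu_0$ of $\rho_0$ to the set where its density is at most $C_0$ has mass at least $3/4$. Put $\nu=\Theta_\#\nu_0$.

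Over a finite time, particles follow a time-dependent field of divergence zero. Its flow is injective and preserves volume on an open set containing the current support. It also preserves $I$. Both bounds therefore persist. They are closed under weak limits, so they also survive training to convergence. $\square$

**Lemma 2 (Symmetry).** *Let $\rho_0$ be isotropic, and suppose that every target commutes with a subgroup $G\subset O(d)$. Then $\Theta$ is $G$-equivariant and $\overline M$ commutes with $G$ throughout the curriculum.*

*Proof.* The equivariant maps form a closed subspace of $C(K,\mathbb R^{1+d})$ containing the identity. On this subspace $\overline M$ commutes with $G$, so $F_{T-\overline M}\circ\Theta$ is again equivariant. $\square$

## 3 Main results

A nonzero element of $\mathcal S$ has rank at least two. For $2\le m\le d$ and $\Lambda\ge3$ define
$$\omega_m(\Lambda)=\begin{cases}1,&2m\ge d,\\ (\log\Lambda)^{-2/m},&2m=d-1,\\ \Lambda^{-2(d-1-2m)/m},&2m<d-1.\end{cases}$$
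For $1\le j\le\dim\mathcal S$, let $m(j)$ be the least $m$ with $m(m+1)/2-1\ge j$. In particular $m(1)=2$. Constants may depend on $d$ and $\rho_0$.

1. *A floor for every history.* If $\rho_0$ is absolutely continuous, every reachable law with $\int a^2d\rho\le\Lambda^2$ satisfies $\kappa(B)\ge c_B\,\omega_{\operatorname{rank}B}(\Lambda)$ and $\lambda_j\ge c\,\omega_{m(j)}(\Lambda)$ (Theorem 1).

2. *Commuting tasks.* If $\rho_0$ is also isotropic and the targets commute, then $\lambda_1\ge c$ in every dimension, whatever the size of the weights (Theorem 2).

3. *Erasure by transverse tasks.* If $\rho_0$ is isotropic and $2\le\operatorname{rank}B<d/2$, a curriculum with weights bounded by a large $\Lambda$ brings $\kappa(B)$ down to $C\|B\|^2\omega_{\operatorname{rank}B}(\Lambda)$. It can use only teachers $\pm A_u$ with $Bu=0$. Alternatively, it can use arbitrarily small targets orthogonal to $B$, each trained to convergence (Theorem 3).

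4. *Sharpness.* For isotropic, absolutely continuous $\rho_0$, both bounds in item 1 have the optimal order. For $d\ge3$, the number of eigenvalues that can be sent to zero is exactly $m_*(m_*+1)/2-1$, where $m_*=\lfloor(d-1)/2\rfloor$. This is asymptotically one quarter of the spectrum (Theorem 4).

5. *Shell laws.* For a shell law with $d\ge4$ and any unit vector $u$, all $B$ with $Bu=0$ can be erased at once. No particle need change $a$ or $|w|$ by more than a prescribed amount (Theorem 5).

*Remark.* Items 3 and 5 both apply to the initialization of Calvo (2026). For that law, any single teacher $A_u$ with $Bu=0$ initially *increases* $\kappa(B)$. When $B$ has rank two, a sequence of these same teachers and their negatives makes $\kappa(B)$ arbitrarily small.

## 4 Capacity floors

By (2), small capacity forces $|a|\,|Bw|$ to be small for most particles. We first measure the set on which this occurs.

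**Lemma 3 (Tube volume).** *Let $P$ be an orthogonal projection of rank $m\ge2$, and let $J\ge1$. For $0<t\le1$ and $\Lambda\ge3$,*
$$\operatorname{vol}\{|I|\le J,\ |a|\le\Lambda,\ |a|\,|Pw|\le t\}\le C_{d,J}\big(t+t^m\,\omega_m(\Lambda)^{-m/2}\big).$$

*Proof.* Write $y=Pw$, $v=w-y$ and $k=d-m$. Where $|a|\le2\sqrt J$ we have $|w|^2\le10J$. This part of the set has volume at most
$$C\int_0^{2\sqrt J}\min\{1,(t/a)^m\}\,da\le Ct .$$

Now fix $|a|>2\sqrt J$ and $y$ with $|y|\le t/|a|\le1/2$. Then $|v|^2=2a^2-|y|^2-2I$ ranges over an interval of length $4J$ contained in $[a^2,3a^2]$. This is impossible if $k=0$. Otherwise the admissible $v$ have volume at most $C|a|^{k-2}$. The remaining part of the set therefore has volume at most
$$Ct^m\int_1^{\Lambda}a^{k-m-2}\,da=Ct^m\int_1^\Lambda a^{d-2m-2}\,da .$$
In each of the three cases defining $\omega_m$, the last integral is at most $C\omega_m(\Lambda)^{-m/2}$. $\square$

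**Theorem 1 (Floor for every history).** *Let $\rho_0$ be absolutely continuous. There is $c>0$ with the following property. Let $\rho$ be reachable, with $\int a^2d\rho\le\Lambda^2$ and $\Lambda\ge3$. Then, for all $B\in\mathcal S$, $2\le m\le d$ and $j$,*
$$\kappa_\rho(B)\ge c\,s_m(B)^2\,\omega_m(\Lambda),\qquad\lambda_j(\Gamma_\rho)\ge c\,\omega_{m(j)}(\Lambda),$$
*where $s_m(B)$ is the $m$-th largest singular value of $B$.*

*Proof.* Take $\nu$ from Lemma 1. Markov's inequality gives $\nu(|a|\le2\Lambda)\ge1/2$. Let $P$ have rank $m$, and apply Lemma 3 with $2\Lambda$ in place of $\Lambda$ and $t=c_1\omega_m(\Lambda)^{1/2}$. For a sufficiently small constant $c_1$, the tube has $\nu$-mass at most $1/4$. Hence
$$\int a^2|Pw|^2\,d\rho\ge\frac{t^2}{4}=\frac{c_1^2}{4}\,\omega_m(\Lambda). \tag{4}$$
Since $B^2\succeq s_m(B)^2P$ for some such $P$, the first bound follows from (2).

For the second, let $B_1,\dots,B_j$ be orthonormal in $\mathcal S$, and put $S=\sum_iB_i^2$. Each $B_i$ is a traceless symmetric operator on the range of $S$. Counting dimensions gives $\operatorname{rank}S\ge m(j)$. The $m(j)$-th largest eigenvalue of $S$ is thus a positive continuous function on the compact set of orthonormal $j$-frames. Consequently $S\succeq c_dP$ for some projection $P$ of rank $m(j)$, with $c_d>0$ depending only on $d$.

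Choose the $B_i$ to be eigenvectors for $\lambda_1,\dots,\lambda_j$. Then
$$j\lambda_j\ge\sum_i\kappa_\rho(B_i)\ge4c_d\int a^2|Pw|^2\,d\rho,$$
and (4) applies. $\square$

The floor can also be read in terms of training time. Along (1),
$$\frac{d}{d\sigma}\int a^2d\rho=2\langle T-\overline M,\overline M\rangle\le\tfrac12\|T\|^2 .$$
If all targets have norm at most one, then $\lambda_j\ge c\,\omega_{m(j)}(3+\sqrt\sigma)$ after total time $\sigma$. In dimension five, reaching a small value $\lambda_1=\delta$ takes time at least $e^{c/\delta}$.

Commuting targets have an additional invariant, which prevents escape along the tubes.

**Theorem 2 (Commuting tasks).** *Let $\rho_0$ be isotropic and absolutely continuous. There is $c>0$ such that $\lambda_1\ge c$ after every curriculum whose targets commute. In particular, for any single target $T$, one has $\|\overline M-T\|\le e^{-c\sigma}\|T\|$ for as long as the solution exists.*

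*Proof.* By isotropy we may assume that the targets are diagonal. Lemma 2, applied to coordinate sign changes, shows that $D=T-\overline M$ is diagonal. The product $\Pi=w_1\cdots w_d$ then satisfies $\Pi'=2a(\operatorname{tr}D)\Pi=0$. After increasing $J$, every law in the curriculum is supported in
$$E=\{|I|\le J,\ |\Pi|\le J\}.$$

This set has finite volume. Its part with $|a|\le2\sqrt J$ is bounded. For larger $|a|$ we have $a^2\le|w|^2\le3a^2$, so some coordinate, say $w_d$, has modulus at least $|a|/\sqrt d$. Given $a$ and the other coordinates, the bound on $I$ confines $w_d$ to a set of length $C/|a|$. The other coordinates lie in a cube of side $C|a|$, and their product has modulus at most $C/|a|$. They occupy volume at most $C|a|^{-1}(\log|a|)^{d-2}$. The resulting bound $Ca^{-2}(\log|a|)^{d-2}$ is integrable in $a$.

Choose a ball about the origin outside which $E$ has volume at most $1/(4C_0)$. Then choose $t>0$ so that, for every unit vector $n$, the set $\{|a|\,|n\cdot w|\le t\}$ has volume at most $1/(4C_0)$ inside that ball. By Lemma 1, $\int a^2(n\cdot w)^2d\rho\ge t^2/4$.

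A matrix $B$ of norm one has a unit eigenvector $n$ whose eigenvalue has modulus at least $d^{-1/2}$. Hence $\kappa_\rho(B)\ge t^2/d$. The last assertion follows from (3), since $\overline M=0$ initially. $\square$

## 5 Motions generated by transverse tasks

Fix a splitting $\mathbb R^d=\mathbb R^k\oplus\mathbb R^m$ with $k\ge3$ and $m\ge1$. Write $w=(v,y)$, $h=|v|^2$ and $b=|y|^2$. Let $\mathcal D\subset\mathcal S$ consist of the matrices commuting with $O(m)$, that is, the block-diagonal matrices whose second block is scalar. This space is spanned by the teachers $A_u$ with $u\in\mathbb R^k$. It is orthogonal to every $B\in\mathcal S$ whose range lies in $\mathbb R^m$.

We treat vector fields as derivations, with $[X,Y]=XY-YX$. Let $\mathfrak g$ be the Lie algebra generated by $\{F_D:D\in\mathcal D\}$. Its elements are polynomial, have divergence zero, annihilate $I$, and are $O(m)$-equivariant. The group $O(k)$ permutes the generators and so preserves $\mathfrak g$.

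For $\Omega\in\mathfrak{so}(k)$, let $R_\Omega=(0,\Omega v,0)$. Let $\mathcal A$ be the space of polynomials $f(a,h,b)$ such that $fR_\Omega\in\mathfrak g$ for every $\Omega$.

**Lemma 4 (Differential rotations).** *The space $\mathcal A$ is closed under products and contains*
$$\gamma_1=(k+2)a^2+h,\qquad\gamma_2=h^2+4a^2h,\qquad\gamma_3=ah,\qquad\gamma_4=ab .$$

*Proof.* Rotations annihilate $a$, $h$ and $b$, so $[fR_\Omega,gR_{\Omega'}]=fg\,R_{[\Omega',\Omega]}$. Commutators span $\mathfrak{so}(k)$ when $k\ge3$. This gives closure under products.

Traceless symmetric $k\times k$ matrices $D,E$, extended by zero, belong to $\mathcal D$. Direct differentiation gives
$$[F_D,F_E]=\big(0,\ 2q_DEv-2q_EDv+4a^2[E,D]v,\ 0\big),\qquad[F_D,R_\Omega]=F_{[\Omega,D]}. \tag{5}$$
Let $(D_i)$ be an orthonormal basis of these matrices, and put $Q=vv^\top-(h/k)\mathrm{Id}_k$. For any $k\times k$ matrix $V$, the completeness relation for this basis gives
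$$\sum_iq_{D_i}D_i=Q,\qquad\sum_iD_iVD_i=\frac{V^\top+(\operatorname{tr}V)\,\mathrm{Id}_k}{2}-\frac Vk .$$

First put $E_i=[\Omega,D_i]$. The map $D\mapsto[\Omega,D]$ is skew-adjoint, so
$$\sum_iq_{D_i}E_iv=-\sum_iq_{E_i}D_iv=[\Omega,Q]v=h\,\Omega v .$$
Moreover,
$$\sum_i[E_i,D_i]=\sum_i\big(\Omega D_i^2-2D_i\Omega D_i+D_i^2\Omega\big)=(k+2)\Omega .$$
By (5), $\sum_i[F_{D_i},F_{E_i}]=4\gamma_1R_\Omega$. Thus $\gamma_1\in\mathcal A$.

Next put $\Omega_i=D_i\Omega+\Omega D_i\in\mathfrak{so}(k)$ and $\nabla_0=\partial_a+4a\,\partial_h$. For a polynomial $f(a,h,b)$ we have $F_{D_i}f=q_{D_i}\nabla_0f$. Since $\sum_iD_i^2$ is scalar, $\sum_i[\Omega_i,D_i]=0$. Also
$$\sum_iq_{D_i}\Omega_iv=(Q\Omega+\Omega Q)v=(1-2/k)\,h\,\Omega v .$$
Therefore
$$\sum_i[F_{D_i},fR_{\Omega_i}]=(1-2/k)\,h\,(\nabla_0f)\,R_\Omega ,$$
and $\mathcal A$ is closed under $h\nabla_0$. Now $h\nabla_0\gamma_1=(2k+8)\gamma_3$ and $h\nabla_0\gamma_3=\gamma_2$.

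Finally, let $Z$ be the generator associated with $\mathrm{Id}_k/k\oplus(-\mathrm{Id}_m/m)$. It commutes with every $R_\Omega$, and
$$Za=\frac hk-\frac bm,\qquad Zh=\frac{4ah}{k},\qquad Zb=-\frac{4ab}{m}. \tag{6}$$
Hence $[Z,\gamma_1R_\Omega]=(Z\gamma_1)R_\Omega$, where
$$Z\gamma_1=\frac{2k+8}{k}\,\gamma_3-\frac{2(k+2)}{m}\,\gamma_4 .$$
This gives $\gamma_4\in\mathcal A$. $\square$

These rotations do not change $a$, $h$ or $b$. We now use them to produce motions that do.

Take $(a,b,I)$ as coordinates, so that $h=2(a^2-I)-b$. Subscripts denote partial derivatives in these coordinates. Lebesgue measure on $\mathbb R^{1+d}$ projects to a constant multiple of $\varpi\,da\,db\,dI$, where
$$\varpi=h^{k/2-1}b^{m/2-1}.$$
Given a function $H(a,b,I)$, let $W_H$ be the field on $\{h,b>0\}$ that keeps $I$, $v/|v|$ and $y/|y|$ fixed and satisfies
$$a'=-H_b/\varpi,\qquad b'=H_a/\varpi. \tag{7}$$
Put $\mathcal Q=\{a\ne0,\ h>0,\ b>0\}$. If $H\in C_c^\infty(\mathcal Q)$, then $W_H$ extends by zero to a smooth compactly supported field on $\mathbb R^{1+d}$. If $H$ is odd in $a$, then $W_H$ commutes with the reflection $(a,w)\mapsto(-a,w)$.

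**Lemma 5 (All stream functions).** *For every $H\in C_c^\infty(\mathcal Q)$, the field $W_H$ is a limit of elements of $\mathfrak g$, uniformly on compact subsets of $\mathbb R^{1+d}$.*

*Proof.* We first show that $W_{\varpi bh^2f}\in\mathfrak g$ for $f\in\mathcal A$. Choose $\Omega$ and a traceless symmetric $k\times k$ matrix $E$ with $D:=E\Omega-\Omega E\ne0$. The fields
$$X=[fR_\Omega,F_E],\qquad Y=[F_D,Z]$$
belong to $\mathfrak g$. Using (6), we find
$$Xa=fq_D,\qquad Xb=0,\qquad Yb=-\frac4m\,b\,q_D .$$
Let $W$ be the average of $[X,Y]$ over $O(k)$. It lies in the finite-dimensional span of an orbit, and hence in $\mathfrak g$. It annihilates $I$ and is equivariant under $O(k)\times O(m)$. Its $v$-component is therefore parallel to $v$, and its $y$-component is parallel to $y$.

To find $Wa$ and $Wb$, test against a smooth function $\varphi(a,b,I)$ compactly supported in $\{h,b>0\}$. For $\xi\in\{a,b\}$, invariance and integration by parts give
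$$\int\varphi\,W\xi\,d\theta=\int\varphi\,[X,Y]\xi\,d\theta=\int\big(Y\varphi\,X\xi-X\varphi\,Y\xi\big)\,d\theta .$$
Here we used that $X$ and $Y$ have divergence zero. Since $XI=YI=Xb=0$, this reduces to
$$\int\varphi\,Wa\,d\theta=\int\varphi_b\,(Xa)(Yb)\,d\theta,\qquad\int\varphi\,Wb\,d\theta=-\int\varphi_a\,(Xa)(Yb)\,d\theta .$$
The angular average of $(Xa)(Yb)=-(4/m)fb\,q_D^2$ is $-c\,fbh^2$ for a constant $c>0$. One more integration by parts, now in $(a,b)$, identifies $W$ with $W_{-c\varpi bh^2f}$. This proves the claim.

Expanding (7), for any $C^1$ function $f$ we obtain
$$W_{\varpi bh^2f}=\Big(h\alpha,\ \big(2a\alpha-\tfrac12b\beta\big)v,\ \tfrac12h\beta\,y\Big), \tag{8}$$
where
$$\alpha=\tfrac12\big((k+2)b-mh\big)f-hbf_b,\qquad\beta=2(k+2)af+hf_a .$$
Formula (8) has polynomial coefficients and extends to $\{hb=0\}$. It therefore suffices to approximate $f=H/(\varpi bh^2)\in C_c^\infty(\mathcal Q)$ by elements of $\mathcal A$, in $C^1$ on compact subsets of the closed region $\{h,b\ge0\}$.

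Let $\gamma=(\gamma_1,\dots,\gamma_4)$ and
$$O=\{z\in\mathbb R^4:z_1>0,\ z_2>0,\ z_3\ne0\}.$$
For $z\in O$, define $h$ as the positive root of
$$(k-2)h^2+4z_1h=(k+2)z_2,$$
and set $a=z_3/h$ and $b=z_4/a$. This defines a smooth map $\ell:O\to\mathbb R^3$ with $\ell\circ\gamma=\mathrm{id}$ on $\{a\ne0,\ h>0,\ b\ge0\}$.

Choose $\chi\in C_c^\infty(O)$ equal to one on $\gamma(\operatorname{supp}f)$, and put $G=\chi\cdot(f\circ\ell)\in C_c^\infty(\mathbb R^4)$. Then $G\circ\gamma=f$ on all of $\{h,b\ge0\}$, because both sides vanish where $ah=0$. Their first derivatives agree there by continuity. Since $G(0)=0$, we can approximate $G$ in $C^1$ on compact sets by polynomials without constant term. By Lemma 4, their compositions with $\gamma$ belong to $\mathcal A$. $\square$

### 5.1 From vector fields to curricula

In this subsection we also allow $m=0$, in which case $\mathcal D=\mathcal S$. The corresponding Lie algebra contains that of every splitting.

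Call a time-dependent field $X_t$, $0\le t\le1$, *admissible* if it satisfies three conditions:

- it is jointly smooth on each of finitely many closed time intervals covering $[0,1]$;
- each $X_t$ is a locally uniform limit of elements of $\mathfrak g$;
- its flow $\phi_t$ is defined on $K$ for $0\le t\le1$.

**Lemma 6 (Tracking).** *If $X_t$ is admissible, then $\phi_t$ is a uniform limit on $[0,1]\times K$ of flows of fields $F_{D(t)}$, where $D:[0,1]\to\mathcal D$ is piecewise constant.*

This is the usual Lie extension principle, and Appendix A gives a proof. The quantity $D=T-\overline M$ is not directly at our disposal, so a further step is needed.

**Lemma 7 (Realization by tasks).** *Let $\rho_0$ be isotropic. Let $X_t$ be admissible and commute with $(a,w)\mapsto(-a,w)$. For every $\delta>0$ there is a curriculum with targets in $\mathcal D$ that ends with $\sup_K|\Theta-\phi_1|<\delta$. At every moment of training, $\|\overline M\|<\delta$ and $\sup_K|\Theta-\phi_t|<\delta$ for some $t$. The curriculum can be chosen of either of two kinds:*

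*(a) every target is $\pm A_u$, with $u$ in a fixed finite set of unit vectors in $\mathbb R^k$, and is trained for a finite time;*

*(b) every target has norm less than $\delta$ and is trained to convergence.*

*Proof.* The law $(\phi_t)_\#\rho_0$ is even in $a$, so its output is zero. By Lemma 6, choose a piecewise constant control whose flow $\Phi_t$ is as close to $\phi_t$ as we wish. The output along $\Phi_t$ is then as small as we wish.

We work in the Banach space of $O(m)$-equivariant continuous maps on $K$, in a thin neighborhood of the compact curve $\{\Phi_t\}$. There $\overline M(\Theta)\in\mathcal D$, and $\Gamma(\Theta)$ preserves $\mathcal D$. Both depend on $\Theta$ in a Lipschitz manner. It suffices to implement, for small $\eta>0$ and each of the finitely many values $D$ of the control, a step
$$\Theta\longmapsto\Theta+\eta\,F_D\circ\Theta+O(\eta^2) \tag{9}$$
with intermediate displacement $O(\eta)$ and uniform constants. Indeed, a sequence of such steps is an Euler scheme for $\Phi_t$, and it converges uniformly as the step size tends to zero.

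For (a), fix a basis of $\mathcal D$ consisting of teachers $A_u$. The convex hull of these teachers and their negatives contains a ball of some radius $r_1>0$ about zero in $\mathcal D$. Arrange that $\|\overline M\|<r_1/2$ in our neighborhood. Choose $\tau>0$ with $\tau\|D\|<r_1/2$ for all values of the control. Write
$$\overline M(\Theta)+\tau D=\sum_ip_iT_i$$
as a convex combination of the signed teachers, and train on $T_i$ for time $\eta p_i/\tau$. Since $F_D$ is linear in $D$, the result is (9).

For (b), we first check that $\Gamma(\Phi_t)$ is positive definite. If $\kappa(B)=0$ with $B\ne0$, then $F_B$ vanishes on $\Phi_t(K)$. This set contains a diffeomorphic image of $S^{d-1}$ lying in one level set of $I$. Within a level set, the zeros of $F_B$ lie in
$$\{Bw=0\}\cup\{a=0,\ q_B=0\}.$$
The first set has dimension at most $d-2$ there, because $\operatorname{rank}B\ge2$. So does the second, because it fixes $|w|$ and $B$ is not scalar. This is a contradiction. By compactness, $\Gamma\succeq c>0$ on a neighborhood of the curve.

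Starting from $\Theta$, train on $T=\overline M(\Theta)+\eta\,\Gamma(\Theta)D$. By (3), the difference $\Delta=T-\overline M$ satisfies $\Delta'=-\Gamma\Delta$. Thus $\|\Delta(\sigma)\|\le C\eta e^{-c\sigma}$ while the state remains in the neighborhood. The total displacement is $O(\eta)$, so for small $\eta$ the state never leaves, and it converges. Moreover,
$$\eta\,\Gamma(\Theta)D=\Delta(0)=\int_0^\infty\Gamma\Delta\,d\sigma=\Gamma(\Theta)\int_0^\infty\Delta\,d\sigma+O(\eta^2).$$
Hence $\int_0^\infty\Delta\,d\sigma=\eta D+O(\eta^2)$, and integrating (1) gives (9). Finally, $\|T\|\le\|\overline M(\Theta)\|+C\eta<\delta$ for small $\eta$. $\square$

## 6 Erasure of capacity

We stretch the population along the $a$-axis. Incompressibility then squeezes it toward $y=0$. The stretching profile is chosen to match the tube volume in Lemma 3.

**Theorem 3 (Erasure by transverse tasks).** *Let $\rho_0$ be isotropic, let $2\le m<d/2$, and fix a splitting $\mathbb R^d=\mathbb R^k\oplus\mathbb R^m$. There are $C$ and $\Lambda_0$ with the following property. For every $\Lambda\ge\Lambda_0$ and $\delta>0$, there is a curriculum with targets in $\mathcal D$, of either kind in Lemma 7, during which $|\theta|\le\Lambda$ for all particles and $\|\overline M\|<\delta$. At its end,*
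$$\kappa(B)\le C\|B\|^2\,\omega_m(\Lambda)$$
*for every $B\in\mathcal S$ with range in $\mathbb R^m$.*

*Proof.* Note that $k\ge3$. Put $p=k-m-1=d-1-2m\ge0$. Choose $r\ge1$ with $K\subset\{|\theta|\le r\}$, so that $|I|\le r^2$.

*The stretching flow.* Write $s=|w|^2=2(a^2-I)$, and define
$$U(a,b,I)=\int_0^b(s-x)^{k/2-1}x^{m/2-1}\,dx .$$
Then $(a,U,I)$ are coordinates on $\mathcal Q_+=\mathcal Q\cap\{a>0\}$. Their range is
$$\{a>0,\ s>0,\ 0<U<c_0s^{d/2-1}\}$$
for a constant $c_0$. Since $U_b=\varpi$, system (7) becomes $a'=-\partial_UH$ and $U'=\partial_aH$, with the derivatives now taken in the new coordinates.

For a large parameter $N$, let
$$g(a)=\begin{cases}N(1+a),&p\ge1,\\ e^{N(1+a)},&p=0,\end{cases}\qquad\psi_t(a)=a+t\,g(a)\quad(0\le t\le1).$$
Each $\psi_t$ is a diffeomorphism of $\mathbb R$ with derivative at least one. The stream function $H_t=-U\,g(\psi_t^{-1}(a))$ generates the maps
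$$(a,U,I)\longmapsto\big(\psi_t(a),\ U/\psi_t'(a),\ I\big). \tag{10}$$
Along (10), $a$ and $s$ increase and $U$ decreases. Hence $\mathcal Q_+$ is mapped into itself.

*Localization.* Put $L=\psi_1(r)+1$, and determine $N$ by $3L=\Lambda$. Then $N\asymp\Lambda$ if $p\ge1$, and $N\asymp\log\Lambda$ if $p=0$.

An isotropic law is carried by $\mathcal Q$. Choose a compact set $K_+\subset\mathcal Q_+$ of initial positions which, together with its mirror image, carries all but $\Lambda^{-4}\omega_m(\Lambda)$ of the mass. Its trajectories under (10) fill a compact subset of $\mathcal Q_+\cap\{a<L\}$. Multiply $H_t$ by a smooth cutoff that is compactly supported in this open set and equals one near those trajectories. Extend the product oddly in $a$.

By Lemma 5, the resulting field is admissible, and it commutes with the reflection in $a$. It preserves $I$ and vanishes for $|a|\ge L$. Every particle from $K$ therefore satisfies
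$$|\theta|^2=3a^2-2I\le5L^2$$
at all times.

*The final state.* Consider a particle from $K_+$ with initial output weight $a_0\in(0,r]$. It ends with $a=\psi_1(a_0)\ge N$ and $U\le C/\psi_1'(a_0)\le C$. For large $N$ we have $a^2\le s\le3a^2$. The value of $U$ at $b=s/2$ is a constant multiple of $s^{d/2-1}$, which exceeds $C$ for large $N$. Thus $b<s/2$, and the definition of $U$ gives $U\ge c\,a^{k-2}b^{m/2}$. It follows that
$$(a^2b)^{m/2}\le C\,a^{1-p}\,U\le C\,\frac{\psi_1(a_0)^{1-p}}{\psi_1'(a_0)}.$$

If $p\ge1$, the last quotient is at most $N^{-p}$. If $p=0$, it equals $(a_0+g(a_0))/(1+Ng(a_0))$, which is at most $2/N$. In both cases $a^2b\le C\omega_m(\Lambda)$. For $B$ with range in $\mathbb R^m$, we obtain
$$|F_B|^2\le\|B\|^2(b^2+4a^2b)\le C\|B\|^2\,\omega_m(\Lambda).$$
The same bound holds for the mirror particles. All other particles satisfy $|F_B|^2\le C\|B\|^2\Lambda^4$, so their total contribution is also at most $C\|B\|^2\omega_m(\Lambda)$.

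The kernel depends continuously on $\Theta$, and $\sqrt5L<\Lambda$. Lemma 7, applied with a sufficiently small tolerance, completes the proof. $\square$

**Theorem 4 (Rank threshold and sharp rates).** *Let $\rho_0$ be isotropic and absolutely continuous. Let $\mathcal R_\Lambda$ be the set of laws reached by curricula during which all particles satisfy $|\theta|\le\Lambda$. For every nonzero $B\in\mathcal S$ and every $j$, as $\Lambda\to\infty$,*
$$\inf_{\rho\in\mathcal R_\Lambda}\kappa_\rho(B)\asymp\omega_{\operatorname{rank}B}(\Lambda),\qquad\inf_{\rho\in\mathcal R_\Lambda}\lambda_j(\Gamma_\rho)\asymp\omega_{m(j)}(\Lambda).$$
*The constants depend on $\rho_0$ and, in the first estimate, on $B$. Over all reachable laws, $\inf\kappa_\rho(B)=0$ if and only if $\operatorname{rank}B<d/2$. Likewise, $\inf\lambda_j=0$ if and only if $m(j)<d/2$.*

*Proof.* The lower bounds are Theorem 1. When the relevant rank is at least $d/2$, they do not depend on $\Lambda$, and the empty curriculum gives the matching upper bound.

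Otherwise apply Theorem 3. For the capacity, take $\mathbb R^m$ to be the range of $B$. For the eigenvalue, take $m=m(j)$. The matrices in $\mathcal S$ with range in $\mathbb R^m$ form a space of dimension $m(m+1)/2-1\ge j$, so the min–max principle bounds $\lambda_j$. $\square$

For $d\ge3$, the condition $m(j)<d/2$ is equivalent to $j\le m_*(m_*+1)/2-1$. In dimension five, exactly two of the fourteen eigenvalues can be made small, and their least possible order is $1/\log\Lambda$.

### 6.1 Shell initialization

A shell law occupies no volume, so Lemma 1 gives it no protection. The motions of Lemma 5 can then remove the capacity of every transverse probe, including the rank-four block and Gram–Schmidt probes of Calvo (2026).

**Theorem 5 (Erasure of a full transverse sector).** *Let $d\ge4$, let $\rho_0$ be a shell law, and let $|u|=1$. For every $\delta>0$ there is a curriculum, of either kind in Lemma 7 with $\mathcal D=\mathcal S$, after which*
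$$\kappa(B)\le\delta\|B\|^2\qquad\text{for all }B\in\mathcal S\text{ with }Bu=0 .$$
*Throughout training, $\|\overline M\|<\delta$, and the values of $a$ and $|w|$ for each particle stay within $\delta$ of their initial values.*

*Proof.* Take $u$ to be the first coordinate vector, and let $K\subset\{|\theta|\le r\}$. Choose an odd function $g\in C_c^\infty(\mathbb R\setminus\{0\})$ with $g=0$ and $g'=1$ at each of the finitely many output weights of $\rho_0$. For small $\eta\in(0,1)$, choose a nonnegative function $\zeta\in C_c^\infty((0,\infty)^2)$ that equals $r^2$ on
$$\{h\ge\eta^2,\ b\ge\eta^2,\ h+b\le r^2\}.$$

For $j=2,\dots,d$ in turn, use the splitting with $y=w_j$, so that $m=1$ and $k=d-1\ge3$. Follow $W_H$ for unit time, where
$$H=-g(a)\,\varpi\,\zeta(h,b).$$
On each shell, (7) reads $a'=0$ and $b'=-\zeta$. Thus $a$ and $|w|$ stay fixed, $|w_j|$ does not increase, and all other coordinates are multiplied by a common factor at least one. If $h\ge\eta^2$ at the start of the stage, then $b\le\eta^2$ at its end.

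Consider a particle with $w_1^2\ge\eta$ initially. Since $|w_1|$ never decreases, we have $h\ge\eta^2$ at every stage. Stage $j$ leaves $w_j^2/w_1^2\le\eta$, and later stages preserve this ratio. The component $w_\perp$ orthogonal to $u$ therefore ends with $|w_\perp|^2\le dr^2\eta$.

If $Bu=0$, then $|F_B|^2\le5r^2\|B\|^2|w_\perp|^2$. Hence the final law satisfies
$$\kappa(B)\le5r^4\|B\|^2\big(d\eta+\rho_0(w_1^2<\eta)\big).$$
The factor in parentheses tends to zero with $\eta$.

After rescaling time, the concatenated field is admissible for $\mathcal D=\mathcal S$ by Lemma 5. It commutes with the reflection in $a$, because $H$ is odd. Lemma 7 finishes the proof. $\square$

## 7 Limitations and counterexamples

The hypotheses of the lower bounds cannot simply be dropped. Theorem 5 shows that Theorem 1 fails for the shell law of Calvo (2026), although that law matches Gaussian moments through degree six. Any isotropic, absolutely continuous law with compact support, however close to it, retains a positive floor for each probe of rank at least three. Theorem 3 shows that Theorem 2 fails for noncommuting targets in every dimension $d\ge5$.

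The erasing curricula are designed for their purpose. We give no upper bound on their length, and we do not claim that random tasks behave in the same way. The results concern population gradient flow with bounded characteristics. They do not establish global existence for an arbitrary target, and they do not cover finite width or discrete steps.

Capacity controls the response to an infinitesimal target. A target of fixed size may restore an erased direction through nonlinear feature growth. Conversely, a floor on $\kappa(B)$ alone is not a decay rate for the residual $B$, since $B$ may have a component in an erased eigenspace. Decay rates follow from the bounds on $\lambda_1$. We do not address the finite-mixing sign question left open by Calvo (2026).

## 8 Related work

The model, the capacity and the transverse sector are taken from Calvo (2026). That paper proves capacity growth for the dominant mode, positivity of a transported coupling, and a no-crossing result for the linearized weak residual. It treats one dominant teacher and one shell law in dimension five. Our results are consistent with those theorems. They show that the initial gain in transverse capacity does not extend to sequences of teachers, and they determine what does remain true for laws with a density.

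Loss of plasticity is documented empirically by Lyle et al. (2023) and Dohare et al. (2024). Joudaki et al. (2026) describe invariant manifolds of frozen or cloned units from which gradient descent cannot escape. Wang et al. (2026) construct checkpoints whose tangent kernel has high rank but which make no progress on a chosen task. The preprint arXiv:2612.25645 finds no loss of plasticity at infinite width in the kernel regime, and names the mean-field regime as a problem for future work. Here the degenerate states are reached by training from a standard symmetric population, and the amount of degeneration is bounded on both sides. We are not aware of an earlier rank threshold or matching rate for a worst-case training history.

Marcotte et al. (2023) use the Lie algebra generated by task gradients to count conservation laws. Zhao et al. (2025) study the invariant manifolds that an architecture imposes on training. Li et al. (2022) relate commuting parametrizations to mirror descent. These works concern finitely many parameters. The obstruction in Theorem 1 is instead a conserved density bound for a continuum of particles. Using such a bound to forbid concentration is a familiar argument in kinetic theory (Tremaine and Gunn, 1979).

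Lemma 6 belongs to the theory of ensemble control (Agrachev et al., 2016; Agrachev and Sarychev, 2022). In applications of that theory to deep learning, the weights are controls and the data points are moved. Here the targets are controls and the neurons are moved. Lemma 5 writes a bracket of volume-preserving fields as the divergence of a bivector, an idea from the study of the volume density property (Andersén, 1990; Kaliman and Kutzschebauch, 2010).

## 9 Conclusion

For isotropic, compactly supported initialization with a density, conservation of volume and of $I$ determines the worst-case order of every capacity and every kernel eigenvalue. Modes of rank at least $d/2$ keep a positive capacity under all curricula. Every mode of smaller rank can be erased by tasks orthogonal to it, at a cost in weight size that is known up to constants. It remains open how many tasks are needed, and whether random tasks approach the same floors.

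## A Proof of the tracking lemma

Let $\mathcal L$ be the set of smooth autonomous fields $X$ with the following property. For every real $c$, every compact set $K'$ and every $\tau>0$ such that the flow of $cX$ exists on $[0,\tau]\times K'$, that flow is a uniform limit there of flows of piecewise constant controls in $\mathcal D$. Clearly $F_D\in\mathcal L$ for $D\in\mathcal D$, and $\mathcal L$ is closed under scalar multiples.

A piecewise constant path of fields in $\mathcal L$ can be tracked in the same sense. This follows by induction on the number of pieces. For each piece, apply the definition on a compact neighborhood of the current image of $K'$. The neighborhood is chosen so that the flow of that piece exists on it, and the flow is then uniformly continuous there.

Let $X,Y\in\mathcal L$. Following $2X$ and then $2Y$, each for time $\eta/2$, produces
$$\theta\mapsto\theta+\eta(X+Y)(\theta)+O(\eta^2).$$
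Following $cX$, $cY$, $-cX$ and $-cY$, with $c=4\eta^{-1/2}$ and each for time $\eta/4$, produces
$$\theta\mapsto\theta+\eta[X,Y](\theta)+O(\eta^{3/2}).$$
The errors are uniform on compact sets, and the displacement within a cycle is $O(\eta^{1/2})$. By the discrete Gronwall inequality, repeated cycles converge uniformly to the flows of $X+Y$ and $[X,Y]$, respectively. Hence $\mathcal L$ is a Lie algebra and contains $\mathfrak g$.

Suppose that fields $X_n\in\mathcal L$ converge locally uniformly to a smooth field $X$. Apply Gronwall's inequality on a compact neighborhood of the trajectories of $X$, using only the Lipschitz constant of $X$. It shows that the flows of $X_n$ exist for large $n$ and converge uniformly. The same holds for scalar multiples, so $X\in\mathcal L$.

Thus each value of an admissible field $X_t$ lies in $\mathcal L$. Freezing $X_t$ on short time intervals gives piecewise constant paths in $\mathcal L$. Their flows converge uniformly to $\phi_t$, again by Gronwall's inequality. $\square$
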